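\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Couple-to-Delete: Exact Machine Unlearning for\\ Nonconvex Functions at a Polynomial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine unlearning algorithm should erase training data at a fraction of the cost of retraining. For smooth nonconvex losses, the rewind-to-delete algorithm of Mu and Klabjan gives an $(\epsilon,\delta)$ certificate, but its noise grows exponentially with the length of training. For the same class of losses we obtain \emph{exact} unlearning with a polynomial tradeoff. In dimension $d$, deleting $m$ of $n$ points costs $\rho\le1$ retrainings in expectation and leaves a model with expected gradient norm $O(\min\{(m\sqrt d/\rho n)^{2/3},(m/\rho n)^{1/3}\})$. Earlier exact techniques give the exponent $1/2$ in place of $2/3$. The gain comes from an efficient maximal coupling of entire noisy training runs. We also prove a lower bound for first-order methods that certify their whole sequence of iterates. For gradient norm $\alpha$, it matches our rate up to a logarithmic factor when $\mathrm{polylog}(1/\alpha)\le d\le1/\alpha$. A variant that stores only the model achieves the $2/3$ rate, up to logarithms, with a $(0,\delta)$ certificate. Unlike rewinding, our method adds noise during training.
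\end{abstract}

\section{Introduction}

Machine unlearning is the task of updating a trained model so that it no longer reflects chosen training points \cite{cao}. Such updates are needed when users withdraw their data or when data turn out to be corrupted, and retraining after each request is usually too expensive. An unlearning algorithm is \emph{certified} if its output is provably close in distribution to a retrained model \cite{guo}, and \emph{exact} if the two distributions are equal. The basic question is how the strength of this guarantee trades off against accuracy and computation.

For smooth nonconvex losses with bounded gradients, Mu and Klabjan \cite{r2d} proposed rewind-to-delete (R2D). It trains with $T$ steps of gradient descent, repeats the last $K$ steps on the retained data, and perturbs the result. With step size $\eta$ and smoothness $L$, their main theorem certifies the deletion of $m$ of $n$ points using noise proportional to
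\[
\frac{m}{n\epsilon}\Big(\big(1+\tfrac{\eta Ln}{n-m}\big)^{T-K}-1\Big)(1+\eta L)^K .
\]
The exponential growth reflects a real obstacle. If R2D is to save half of the retraining cost, its worst-case gradient norm is at least of order $1/\sqrt{\log(n/m)}$ (Proposition~\ref{prop:r2d}).

Two known approaches give polynomial rates. One can train with differential privacy and ignore deletion requests, but the resulting bound becomes vacuous as $\epsilon\to0$. Alternatively, one can couple the runs with and without the deleted point, and retrain when the coupling fails \cite{ullah21,ullah23}. This is exact. However, the existing couplings test one step at a time, so their failure probability is the \emph{sum} of the per-step distances. For Gaussian noise, the distance between the runs is only the \emph{root of the sum of squares}.

We introduce couple-to-delete (C2D), which closes this gap. The influence of one data point on an adaptive noisy run passes through $T$ independent scalars whose distribution is known in advance. We couple these scalars, and if they must change, we retrain once with the noise steered by the new values. Table~\ref{tab} compares the resulting rates.

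\begin{table}[t]
\centering\small
\caption{Unlearning for smooth nonconvex losses. Here $\rho$ is the cost of $m$ deletions, measured in training runs, and $\bar n=\rho n/m$. The fourth row applies an earlier coupling to our learning algorithm.}
\label{tab}
\begin{tabular}{lllc}
\toprule
\textbf{Algorithm}&\textbf{Certificate}&\textbf{Gradient norm}&\textbf{Black-box?}\\
\midrule
R2D \cite{r2d}, $\rho\le1/2$&$(\epsilon,\delta)$&$\Omega(1/\sqrt{\log(n/m)})$&$\surd$\\
Private training \cite{arora}, no update&$(\epsilon,\delta)$&$\tilde O((m\sqrt d/\epsilon n)^{2/3})$&$\times$\\
Subsampled SGD \cite{tao}&exact&$O(\bar n^{-1/4})$&$\times$\\
Stepwise coupling \cite{ullah21}&exact&$\tilde O(\min\{(\sqrt d/\bar n)^{1/2},\bar n^{-1/3}\})$&$\times$\\
\textbf{C2D}&\textbf{exact}&$O(\min\{(\sqrt d/\bar n)^{2/3},\bar n^{-1/3}\})$&$\times$\\
\textbf{C2D, $O(d)$ storage}&$(0,\delta)$&$\tilde O((\sqrt d/\bar n)^{2/3})$&$\times$\\
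\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item We give exact unlearning for nonconvex losses at the rate $(m\sqrt d/\rho n)^{2/3}$. For $d\le\alpha^{-2}$, training to gradient norm $\alpha$ costs, up to logarithms, no more than variance-reduced training without unlearning \cite{spider}.
\item We give an efficient coupling for any algorithm built from adaptive, subsampled, Gaussian-perturbed sums. It removes a factor $\sqrt T$ from the bound for linear queries in \cite{ullah23} and closes a gap identified in \cite{ullah21}.
\item We prove that the exponent $2/3$ is optimal among first-order methods that certify their iterates.
\end{itemize}

\subsection{Related Work}

\textbf{Differential privacy.} Arora et al.\ \cite{arora} and Tran and Cutkosky \cite{tran} find stationary points privately at the rate $\tilde O((\sqrt d/\epsilon n)^{2/3})$. Lowy, Ullman and Wright \cite{lowy} improve this in low dimension with a warm start from the exponential mechanism, which is not efficient for general losses. Our learning algorithm is assembled from known parts: SPIDER \cite{spider} and tree-structured variance reduction \cite{asi,arora}. Reducing an adaptive composition to a fixed pair of distributions is a standard device in privacy accounting \cite{kov,drs,zhu,smith}. There it is a step in a proof. We run the reduction as an algorithm, in both directions.

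\textbf{Certified unlearning.} Most guarantees concern convex losses \cite{guo,neel,sekhari}, and statistical rates in the strongly convex case are now nearly tight \cite{regehr}. The work closest to ours is that of Ullah et al.\ \cite{ullah21}, who introduced exact unlearning through total variation (TV) stability and couplings. For smooth convex losses they obtain excess empirical risk $(\sqrt d/\rho n)^{4/5}$, and they note that a maximal coupling would give $\sqrt d/\rho n$. Ullah and Arora \cite{ullah23} avoid the loss for single-pass algorithms based on prefix sums, but pay a factor $\sqrt T$ for $T$ general linear queries. The framework has since been carried to reinforcement learning \cite{rl} and zeroth-order optimization \cite{yin}.

\textbf{Nonconvex unlearning.} The stochastic version of R2D \cite{sgdr2d} retains the factor $(1+\eta L)^T-(1+\eta L)^K$. Other certificates use Langevin dynamics \cite{chien}, Newton steps \cite{zhang}, or noisy fine-tuning \cite{koloskova}. We know of no polynomial tradeoff between stationarity and cost for these methods on general nonconvex losses. Tao et al.\ \cite{tao} prove one for exact unlearning by subsampling. Our dimension-free rate $\bar n^{-1/3}$ is a routine combination of subsampling with SPIDER. The new results are the coupling, the exponent $2/3$ at $\epsilon=0$, and the lower bounds.

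\section{Algorithm}

A dataset $\D$ is an indexed family of points $z_i$, with empirical loss $f_\D=|\D|^{-1}\sum_if_{z_i}$ on $\R^d$. As in \cite{r2d}, every $f_z$ is $L$-smooth and satisfies $\|\nabla f_z\|\le G$. Hyperparameters are set from the original size $n$ and do not change after deletions. We call $\D$ \emph{admissible} if $n/2\le|\D|\le n$ and $f_\D(\theta_0)-\inf f_\D\le\Delta$, where $\theta_0$ is the initial point. The gap $\Delta$ matters only for utility, and it also enters the utility bound of \cite{r2d}. Deletion requests do not depend on the randomness of the algorithms.

\begin{definition}
Random variables $X,Y$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $\Prob[X\in S]\le e^\epsilon\Prob[Y\in S]+\delta$ for every measurable $S$, and likewise with $X$ and $Y$ exchanged. An algorithm $U$ is \emph{$(\epsilon,\delta)$-certified} for a learning algorithm $A$ if the result of deleting $Z$ from $A(\D)$ with $U$ is $(\epsilon,\delta)$-indistinguishable from $A(\D\setminus Z)$. It is \emph{exact} if $\epsilon=\delta=0$.
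\end{definition}

\begin{definition}
A \emph{noisy-sum procedure} has fixed parameters $q_t\in(0,1]$ and $s_t>0$ for $0\le t<T$. In round $t$ it selects a map $h_t$ from data points to the unit ball of $\R^d$, as a function of $y_0,\dots,y_{t-1}$. It places each index in a batch $B_t$ independently with probability $q_t$, and computes
\begin{equation}\label{eq:sum}
y_t=s_t\sum_{i\in B_t}h_t(z_i)+\xi_t,\qquad \xi_t\sim\Nor(0,I_d).
\end{equation}
The model is a function of $(y_t)_t$ and an independent seed. The \emph{record} consists of the seed and $(B_t,\xi_t,y_t)_t$.
\end{definition}

\textbf{Learning.} Fix a target $\alpha\in(0,G]$ and a parameter $\kappa\ge0$. Let $k=2^J$ be the least power of two with $k\ge11G/\alpha$, and set
\[
\eta=\frac G{Lk},\qquad T=k\Big\lceil\frac{kL\Delta}{G^2}\Big\rceil,\qquad
N=7Tk=O\Big(\frac{GL\Delta}{\alpha^3}+\frac{G^2}{\alpha^2}\Big).
\]
If $k$ divides $t$, round $t$ has depth $\ell_t=0$ and no parent. Otherwise let $2^j$ be the largest power of two dividing $t$. The round then has depth $\ell_t=J-j$ and parent $\pi(t)=t-2^j$, whose depth is strictly smaller. Define
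\begin{gather*}
c_t=G2^{-\ell_t},\qquad r_t=(\ell_t+1)k2^{-\ell_t},\qquad b_t=\min\{n,\max\{r_t^2,\kappa r_t\sqrt d\}\},\\
q_t=\frac{b_t}n,\qquad s_t=\frac{r_t\sqrt d}{b_t},\qquad \sigma_t=\frac{c_t}{r_t\sqrt d}.
\end{gather*}
In Algorithm~\ref{alg:learn}, terms indexed by $\pi(t)$ are zero when $t$ has no parent, and $0/\|0\|=0$. Since $\|\theta_t-\theta_{\pi(t)}\|\le2^j\eta=c_t/L$, we have $\|h_t\|\le1$, so this is a noisy-sum procedure.

\begin{algorithm}[ht]
\caption{$A$: C2D Learning Algorithm}\label{alg:learn}
\begin{algorithmic}
\FOR{$t=0,\dots,T-1$}
\STATE Let $h_t(z)=(\nabla f_z(\theta_t)-\nabla f_z(\theta_{\pi(t)}))/c_t$ and compute $y_t$ by \eqref{eq:sum}
\STATE $v_t=v_{\pi(t)}+\sigma_ty_t$, \quad $\theta_{t+1}=\theta_t-\eta v_t/\|v_t\|$
\ENDFOR
\RETURN $\theta_{\hat t}$ for a uniform seed $\hat t\in\{0,\dots,T-1\}$, and the record
\end{algorithmic}
\end{algorithm}

\textbf{Unlearning.} Algorithms~\ref{alg:unlearn} and~\ref{alg:run} apply to any noisy-sum procedure. Let $\nu=\Nor(0,I_T)$. For $x\in\R^T$ put
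\[
e_t(x)=e^{s_tx_t-s_t^2/2},\qquad
W(x)=\prod_t\big(1-q_t+q_te_t(x)\big),\qquad
W_0(x)=\prod_t\big(1-q_t+q_t\min\{1,e_t(x)\}\big).
\]
Note that $W_0\le\min\{1,W\}$. A set of points is deleted one point at a time.

\begin{algorithm}[ht]
\caption{$U$: C2D Unlearning Algorithm}\label{alg:unlearn}
\begin{algorithmic}
\REQUIRE record $\omega$, index $i$ to delete
\STATE Define, evaluating only when needed, $a_t=h_t(z_i)$, $\iota_t=\mathbf 1[i\in B_t]$, fresh $g_t\sim\Nor(0,1)$, and
\STATE \qquad $x_t=\ip{a_t}{\xi_t}+\sqrt{1-\|a_t\|^2}\,g_t+s_t\iota_t$
\STATE Form $\omega^-$ from $\omega$ by replacing $B_t$ with $B_t\setminus\{i\}$ and $\xi_t$ with $\xi_t+s_t\iota_ta_t$
\STATE \textbf{Stage 1.} With probability $\prod_{t:\iota_t=1}\min\{1,1/e_t(x)\}$, return $\omega^-$
\STATE \textbf{Stage 2.} Otherwise, with probability $\frac{\min\{1,W(x)\}-W_0(x)}{W(x)-W_0(x)}$, return $\omega^-$
\STATE \textbf{Stage 3.} Otherwise, draw $x'$ with $\nu$-density proportional to $(1-W)_+$ and return $\Run(x')$
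\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Run(x)$: Guided Run}\label{alg:run}
\begin{algorithmic}
\STATE Run the procedure without $z_i$, using fresh batches and a fresh seed, with one change:
\STATE \qquad in round $t$, compute $a_t=h_t(z_i)$ on the new run and draw $\xi_t\sim\Nor(x_ta_t,\,I_d-a_ta_t^\top)$
\RETURN the new record
\end{algorithmic}
\end{algorithm}

Returning $\omega^-$ leaves the model unchanged and reassigns the contribution of $z_i$ to the noise. To draw $x'$, sample from $\nu$ and accept with probability $(1-W)_+$. If Stage 3 has probability $\tau$, this takes $1/\tau$ trials on average. In the textbook maximal coupling each trial would be a training run, which would cancel the entire saving. Here a trial involves $T$ scalars and no data.

\section{Analyses}

\textbf{All proofs are in Appendix~\ref{app:proofs}.} Our main result gives the certificate, utility and cost of C2D.

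\begin{theorem}\label{thm:main}
Let $|\D|=n$, let $Z\subset\D$ have size $m\le n/2$, and suppose $\D'=\D\setminus Z$ is admissible. Train with Algorithm~\ref{alg:learn} using $\kappa\in\{0,1\}$, and delete $Z$ with Algorithm~\ref{alg:unlearn}. Put
\[
\rho=\frac mn\sqrt{Nd}\quad\text{if }\kappa=1,\qquad\qquad \rho=\frac mnN\quad\text{if }\kappa=0.
\]
\begin{enumerate}
\item[(i)] After each deletion, the model and record have exactly the law obtained by training on the remaining data.
\item[(ii)] The final model $\hat\theta$ satisfies $\E\|\nabla f_{\D'}(\hat\theta)\|\le\alpha$.
\item[(iii)] The expected number of guided runs over all $m$ deletions is at most $\rho$.
\item[(iv)] Let $\Lambda=T(J+1)^2$ and $\bar C=\min\{N,\Lambda\sqrt n\}+\kappa\Lambda\sqrt d$. Training uses at most $2\bar C$ per-sample gradients in expectation. If $\rho\le1$, all deletions together use $O(\rho\bar C)$ in expectation, where the constant depends only on $L\Delta/G^2$.
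\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
For any budget $\rho\in(0,1]$ and $\bar n=\rho n/m$, exact unlearning is possible with at most $\rho$ retrainings in expectation and
\[
\E\|\nabla f_{\D'}(\hat\theta)\|=O\bigg(\min\bigg\{\Big(\frac{\sqrt{GL\Delta\,d}}{\bar n}\Big)^{2/3}+\frac{G\sqrt d}{\bar n},\ \Big(\frac{GL\Delta}{\bar n}\Big)^{1/3}+\frac G{\sqrt{\bar n}}\bigg\}\bigg).
\]
\end{corollary}

For fixed $G,L,\Delta$ and $d\le\alpha^{-2}$ we have $\bar C=\tilde O(\min\{\alpha^{-3},\sqrt n\,\alpha^{-2}\})$, which is the complexity of SPIDER \cite{spider}. The saving is therefore measured against a fast retraining method. The certificate and cost bounds follow from a general statement that assumes nothing about the loss.

\begin{theorem}\label{thm:couple}
For every noisy-sum procedure, Algorithm~\ref{alg:unlearn} is exact, including for the record. It reaches Stage 2 with probability at most $\sum_tq_t\min\{1,s_t\}$. If all $s_t\le1$, it reaches Stage 3 with probability at most
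\[
\mu=\Big(\sum_tq_t^2s_t^2\Big)^{1/2}.
\]
\end{theorem}

Stage 1 alone is a stepwise test in the manner of \cite{ullah21}, and the first bound gives the fourth row of Table~\ref{tab}. The second bound also yields the convex rate that \cite{ullah21} associated with a maximal coupling: excess empirical risk $O(GR\sqrt d/\bar n)$ on a domain of diameter $R$, even without smoothness (Appendix~\ref{app:convex}).

The record holds $O(Td)$ numbers together with the batches. If $\delta>0$ is allowed, it can be discarded, which recovers the $O(d)$ storage of R2D.

\begin{theorem}\label{thm:light}
Let $\D,Z,\D'$ be as in Theorem~\ref{thm:main} and $\delta\in(0,1)$. Train with $\kappa=2\sqrt{\log(2Tm/\delta)}$, and suppose $\gamma=3\kappa\sqrt{Nd}/n<1$. On each deletion, keep the model with probability $1-\gamma$. Otherwise take the model of $\Run(x')$, where $x'$ has $\nu$-density proportional to $(1-(1-\gamma)W)_+$. This rule is $(0,\delta)$-certified for $m$ deletions and performs $m\gamma$ guided runs in expectation. Its output satisfies $\E\|\nabla f_{\D'}(\hat\theta)\|\le\alpha+G\delta$.
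\end{theorem}

We turn to lower bounds. A \emph{first-order algorithm} sees the losses only through queries, where a query at $\theta$ returns $f_{z_i}(\theta)$ and $\nabla f_{z_i}(\theta)$ for all $i$. Its \emph{trajectory} is the sequence of query points, ending with the output. The certificates in Theorems~\ref{thm:main} and~\ref{thm:light} hold for the whole trajectory.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $G=L=\Delta=1$, $\alpha\le c$, $d\ge C\log^2(M/\alpha)$, and
\[
\lambda:=\frac mn\sqrt{\frac d{\alpha^3\log(d/\alpha)}}\le1,\qquad \lambda':=\min\Big\{\lambda,\frac m{n\alpha^2}\Big\}.
\]
Let $A$ be a first-order algorithm with at most $M$ queries and $\E\|\nabla f_\D(A(\D))\|\le\alpha$ for every admissible family of losses. Suppose that whenever $\D$ and $\D\setminus Z$ are admissible and $|Z|\le m$, an unlearning algorithm returns a trajectory that is $(\epsilon,\delta)$-indistinguishable from that of $A(\D\setminus Z)$. Suppose also that it keeps the original trajectory on an event of probability at least $1-\rho$. Then:
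\begin{enumerate}
\item[(i)] $\epsilon\ge c\lambda$ or $\rho+\delta\ge c\lambda'$;
\item[(ii)] if that event is independent of the training run, then $\epsilon+\rho\ge c\lambda$ or $\delta\ge c\lambda'$.
\end{enumerate}
\end{theorem}

When $d\le1/\alpha$ we have $\lambda'=\lambda$, so within this class Theorem~\ref{thm:main}(iii) is optimal up to a factor $O(\sqrt{\log(d/\alpha)})$. By (ii), for $\delta<c\lambda'$, Theorem~\ref{thm:light} is optimal up to logarithms among rules of its type, without the restriction $d\le1/\alpha$. Finally, no sharper analysis of R2D can give a polynomial rate.

\begin{proposition}\label{prop:r2d}
Let $d=G=L=1$, $\Delta=2$ and $1\le m\le n/2$. Suppose R2D, with any $\eta\le1$, $K\le T/2$ and noise level $\sigma$, is $(1,\frac1{10})$-certified for $m$ deletions on all admissible instances. Then on some such instance its output $\hat\theta$ satisfies $\E|f'_{\D'}(\hat\theta)|\ge1/(7\sqrt{\log(2n/m)})$.
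\end{proposition}

\section{Conclusion}

C2D achieves exact unlearning for smooth nonconvex losses at the rate of efficient private optimization, with the retraining budget $\rho$ in the place of $\epsilon$. It remains open whether the exact rate is optimal for $d>1/\alpha$, and whether certifying only the final model permits a faster one.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023. arXiv:2206.00846.
\bibitem{asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{buv} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
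\bibitem{cao} Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S\&P, 2015.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{chien} E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning: a new perspective of noisy gradient descent for machine unlearning. NeurIPS, 2024.
\bibitem{drs} J. Dong, A. Roth, W. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{guo} C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
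\bibitem{kov} P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem{koloskova} A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. ICML, 2025.
\bibitem{lowy} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. arXiv:2402.11173, 2024.
\bibitem{r2d} S. Mu, D. Klabjan. Rewind-to-delete: certified machine unlearning for nonconvex functions. NeurIPS, 2025. arXiv:2409.09778.
\bibitem{sgdr2d} S. Mu, D. Klabjan. Descend or rewind? Stochastic gradient descent unlearning. arXiv:2511.15983, 2025.
\bibitem{neel} S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021.
\bibitem{rl} T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. arXiv:2606.04182, 2026.
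\bibitem{regehr} M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
\bibitem{sekhari} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
\bibitem{smith} A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
\bibitem{tao} Y. Tao, C.-L. Wang, M. Pan, D. Yu, X. Cheng, D. Wang. Communication efficient and provable federated unlearning. \emph{PVLDB}, 2024. arXiv:2401.11018.
\bibitem{tran} H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
\bibitem{ullah23} E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023. arXiv:2307.11228.
\bibitem{ullah21} E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021. arXiv:2102.13179.
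\bibitem{yin} W. Yin, Y. Yao, F. Dressler, D. Wang, Y. Tao. Efficient exact unlearning for federated zeroth-order optimization. arXiv:2610.35211, 2026.
\bibitem{zhang} B. Zhang, Y. Dong, T. Wang, J. Li. Towards certified unlearning for deep neural networks. ICML, 2024.
\bibitem{zhu} Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Gaussian concentration: if $\phi$ is $a$-Lipschitz and $g$ is a standard Gaussian vector, then $\Prob[\phi(g)>\E\phi(g)+x]\le e^{-x^2/2a^2}$ for $x\ge0$.

\subsection{Proof of Theorem~\ref{thm:couple}}

\begin{lemma}\label{lem:scalar}
(a) If $x\sim\nu$, then $\Run(x)$ has the law of a record trained without $z_i$.

(b) Let $\omega$ have the law of a record trained with $z_i$. Then the pairs $(\iota_t,x_t)$ are independent, with $\iota_t\sim\mathrm{Bernoulli}(q_t)$ and $x_t\mid\iota_t\sim\Nor(s_t\iota_t,1)$. Given all of $(\iota,x)$, the record $\omega^-$ has the law of $\Run(x)$.
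\end{lemma}

\begin{proof}
The seed is independent of everything else, so we ignore it.

(a) The earlier rounds determine $a_t$ and are independent of $x_t$. Given those rounds and $B_t$, the noise $\xi_t$ is therefore centered Gaussian with covariance $a_ta_t^\top+(I_d-a_ta_t^\top)=I_d$.

(b) Write $B_t^-,\xi_t^-$ for the entries of $\omega^-$, so that $y_t=s_t\sum_{j\in B_t^-}h_t(z_j)+\xi_t^-$. Condition on all variables from earlier rounds, which fixes $a_t$. The pair $(\xi_t,\,x_t-s_t\iota_t)$ is centered Gaussian and independent of $(\iota_t,B_t^-)$. Its second component has variance $1$ and covariance $a_t$ with the first. Hence, given also $(\iota_t,x_t,B_t^-)$,
\[
\xi_t\sim\Nor\big((x_t-s_t\iota_t)a_t,\,I_d-a_ta_t^\top\big),\qquad\text{so}\qquad
\xi_t^-\sim\Nor(x_ta_t,\,I_d-a_ta_t^\top).
\]
Let $P_t$ be the stated law of $(\iota_t,x_t)$ and $P_t'$ the law of a batch drawn from the other indices. By the chain rule, the joint law of all rounds is
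\[
\prod_tP_t(d\iota_t,dx_t)\ \cdot\ \prod_tP_t'(dB_t^-)\,\Nor(x_ta_t,I_d-a_ta_t^\top)(d\xi_t^-).
\]
Here $a_t$ is a function of $(B^-_{t'},\xi^-_{t'})_{t'<t}$. For each fixed $x$ the second product is the law of $\Run(x)$, and the first product does not involve $\omega^-$. This proves both claims.
\end{proof}

All densities below are with respect to $\nu$. By Lemma~\ref{lem:scalar}(b), $(\iota,x)$ has density $\prod_t(1-q_t)^{1-\iota_t}(q_te_t)^{\iota_t}$, so $x$ has density $W$. Multiplying by the Stage 1 probability and summing over $\iota$ shows that $x$ has sub-density $W_0$ on the event that Stage 1 returns. It thus has sub-density $W-W_0$ on reaching Stage 2, and $\min\{1,W\}$ on the event that Stage 1 or 2 returns. Stage 3 has the remaining probability
\[
\tau=\E_\nu(1-W)_+=\mathrm{TV}(W\nu,\nu),
\]
and on that event $x'$ has sub-density $(1-W)_+$.

Let $x^\star=x'$ if Stage 3 is reached, and $x^\star=x$ otherwise. Its density is $\min\{1,W\}+(1-W)_+=1$. The decisions depend only on $(\iota,x)$ and fresh coins. By Lemma~\ref{lem:scalar}(b), the output given $x^\star$ therefore has the law of $\Run(x^\star)$. Exactness follows from part (a).

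Stage 2 is reached with probability $1-\E_\nu W_0\le\sum_tq_t\E_\nu(1-e_t)_+$, and
\[
\E_\nu(1-e_t)_+=\mathrm{TV}(\Nor(0,1),\Nor(s_t,1))\le\min\{1,s_t\}.
\]
If all $s_t\le1$, then $e^{s_t^2}-1\le2s_t^2$, and so
\begin{equation}\label{eq:chi}
\E_\nu W^2=\prod_t\big(1+q_t^2(e^{s_t^2}-1)\big)\le e^{2\mu^2}.
\end{equation}
Jensen's inequality gives $\mathrm{KL}(W\nu\,\|\,\nu)\le\log\E_\nu W^2\le2\mu^2$. Pinsker's inequality then gives $\tau\le\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (i) follows from Theorem~\ref{thm:couple} by induction on the number of deletions.

\textbf{Utility.} By (i) it suffices to analyze Algorithm~\ref{alg:learn} on $\D'$. The function $F=\frac{|\D'|}nf_{\D'}$ is $L$-smooth and has gap at most $\Delta$. Put $a=G/k$ and
\[
u_t=\sigma_ty_t-\big(\nabla F(\theta_t)-\nabla F(\theta_{\pi(t)})\big).
\]
Since $\sigma_ts_tq_t=c_t/n$, the $u_t$ are martingale differences. Either $q_t=1$ or $b_t\ge r_t^2$, so
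\[
\E\|u_t\|^2\le\frac{c_t^2(1-q_t)}{b_t}+d\sigma_t^2\le\frac{2c_t^2}{r_t^2}=\frac{2a^2}{(\ell_t+1)^2}.
\]
The error $v_t-\nabla F(\theta_t)$ is the sum of $u_{t'}$ over $t$ and its ancestors, which have distinct depths. By orthogonality, $\E\|v_t-\nabla F(\theta_t)\|^2\le2a^2\sum_{j\ge1}j^{-2}\le4a^2$.

For all vectors $g,v$ we have $\ip g{v/\|v\|}\ge\|g\|-2\|v-g\|$. Smoothness therefore gives
\[
F(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|+2\eta\|v_t-\nabla F(\theta_t)\|+L\eta^2/2.
\]
Sum over $t$ and use $\Delta/(\eta T)\le a$ and $L\eta=a$. This gives $\E\|\nabla F(\theta_{\hat t})\|\le a+4a+a/2$. Since $|\D'|\ge n/2$, we obtain $\E\|\nabla f_{\D'}(\theta_{\hat t})\|\le11a\le\alpha$. The argument is valid for every $\kappa\ge0$.

\textbf{Number of guided runs.} Each block of $k$ rounds has one round of depth $0$ and $2^{\ell-1}$ rounds of depth $\ell$, for $1\le\ell\le J$. Using $\sum_{\ell\ge1}(\ell+1)^22^{-\ell}=11$,
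\begin{equation}\label{eq:r}
\sum_tr_t^2\le Tk\big(1+\tfrac{11}2\big)\le N,\qquad
\sum_tr_t=T\Big(1+\tfrac12\sum_{\ell=1}^J(\ell+1)\Big)\le\Lambda.
\end{equation}
If $\kappa=0$, a deletion reaches Stage 2 with probability at most $\sum_tq_t\le N/n=\rho/m$.

Let $\kappa=1$. Since $q_ts_t=r_t\sqrt d/n$, we have $\mu\le\sqrt{Nd}/n=\rho/m$. If $\sqrt{Nd}>n$, then (iii) is trivial. Otherwise $r_t\sqrt d\le n$, so $b_t\ge r_t\sqrt d$ and $s_t\le1$, and Theorem~\ref{thm:couple} applies. By (i), these bounds hold at every deletion, which proves (iii).

\textbf{Gradient count.} From \eqref{eq:r} and $\min\{n,r_t^2\}\le r_t\sqrt n$ we get $\sum_tb_t\le\bar C$. Each batch member costs at most two gradients, which proves the training bound.

Consider one deletion. Forming $\omega^-$ and running Stage 1 need $a_t$ only when $\iota_t=1$, at an expected cost of at most $2\sum_tq_t\le2\bar C/n\le2\rho\bar C/m$. A guided run costs at most $2\bar C+T\le3\bar C$ in expectation and occurs with probability at most $\rho/m$.

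Stage 2 costs $T$ gradients. For $\kappa=0$ its expected cost is at most $\rho\bar C/m$. For $\kappa=1$ it is at most
\[
T\sum_tq_ts_t\le\frac{T\Lambda\sqrt d}n=\frac\rho m\cdot\frac{T\Lambda}{\sqrt N}=\frac\rho m\cdot O(\Lambda\sqrt k),
\]
because $T=O(k^2)$. Now $\Lambda\sqrt k=O(N)$. Also $\rho\le1$ implies $n\ge\sqrt N\ge k$, so $\Lambda\sqrt k\le\Lambda\sqrt n$. Hence $\Lambda\sqrt k=O(\bar C)$, and summing over the deletions proves (iv). \qed

\subsubsection{Proof of Corollary~\ref{cor:rate}}

The budget is met if $N\le\bar n^2/d$ and $\kappa=1$, or if $N\le\bar n$ and $\kappa=0$. Solve these for $\alpha$ using $N=O(GL\Delta/\alpha^3+G^2/\alpha^2)$. If the resulting $\alpha$ exceeds $G$, output $\theta_0$. \qed

\subsubsection{Convex Losses}\label{app:convex}

Let the losses be convex and $G$-Lipschitz on a closed convex set of diameter $R$. Take $T=\lceil\bar n^2/d\rceil$, $q_t=1$ and $s_t=s=\rho/(m\sqrt T)$, so that $\mu=\rho/m$. Let $Gh_t(z)$ be a subgradient of $f_z$ at $\theta_t$ of norm at most $G$. Then $Gy_t/(sn)$ is an unbiased subgradient of $F=\frac{|\D'|}nf_{\D'}$, with second moment at most $V^2=G^2(1+dT/\bar n^2)$. Projected subgradient descent with step $R/(V\sqrt T)$ and averaging has expected error at most $RV/\sqrt T\le GR\sqrt{2d}/\bar n$ on $F$. The error on $f_{\D'}$ is at most twice this. By Theorem~\ref{thm:couple}, $m$ deletions need at most $\rho$ guided runs in expectation. \qed

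\subsection{Proof of Theorem~\ref{thm:light}}

Consider one deletion from a correctly distributed run, and let $\delta_1=\E_\nu((1-\gamma)W-1)_+$. Then $\E_\nu(1-(1-\gamma)W)_+=\gamma+\delta_1$. By Lemma~\ref{lem:scalar}(b), the resulting trajectory is distributed as that of $\Run(x^\star)$, where $x^\star$ has density
\[
p=(1-\gamma)W+\frac\gamma{\gamma+\delta_1}\big(1-(1-\gamma)W\big)_+.
\]
Since $(p-1)_+=((1-\gamma)W-1)_+$, the trajectory is within TV distance $\delta_1$ of retraining. The rule is a Markov kernel on trajectories and cannot increase TV distance. The error after $m$ deletions is thus at most $m\delta_1$.

It remains to bound $\delta_1$. We have $\kappa\ge1$ and $\mu\le\sqrt{Nd}/n=\gamma/(3\kappa)\le1/3$, and $\kappa r_t\sqrt d\le n$ gives $s_t\le1/\kappa$. Let
\[
\phi(x)=\sum_tq_t\big(e^{s_t\min\{x_t,\kappa\}-s_t^2/2}-1\big).
\]
Then $\E_\nu\phi\le0$, and $\phi$ has Lipschitz constant at most $e\mu\le\gamma/\kappa$. If all $x_t\le\kappa$, then $\log W\le\phi$. Gaussian concentration and a union bound give $\nu(\log W>\gamma)\le(T+1)e^{-\kappa^2/2}$.

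By \eqref{eq:chi}, $\E_\nu W^2\le2$. Since $(1-\gamma)W>1$ implies $\log W>\gamma$, the Cauchy--Schwarz inequality yields
\[
\delta_1\le\E_\nu\big[W\mathbf 1\{\log W>\gamma\}\big]\le\sqrt{2(T+1)}\,e^{-\kappa^2/4}\le\delta/m.
\]
The utility bound follows from the proof of Theorem~\ref{thm:main}(ii) and $\|\nabla f_{\D'}\|\le G$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We combine a hidden chain, in the style of \cite{carmon,arjevani}, with a fingerprinting argument \cite{buv,dssuv}. The chain forces the trajectory to solve about $1/\alpha$ mean estimation problems, each of dimension $\Omega(d)$, by reusing the same coordinates. Auxiliary symbols are local to this subsection, implied constants are absolute, and we take $\theta_0=0$. The theorem follows from a one-sided statement.

\begin{lemma}\label{lem:onesided}
Let $A$ be as in Theorem~\ref{thm:lower}, with $c$ small and $C$ large enough, and let $P_\D$ be the law of its trajectory. If $\epsilon\le c\lambda$ and $\delta\le c\lambda'$, then
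\begin{equation}\label{eq:dom}
P_\D(S)\le e^\epsilon P_{\D\setminus Z}(S)+\delta
\end{equation}
fails for some event $S$ and some admissible $\D$ and $\D\setminus Z$ with $|Z|\le m$.
\end{lemma}

Indeed, in case (i) we have $P_\D(S)\le e^\epsilon P_{\D\setminus Z}(S)+\delta+\rho$. In case (ii) we have $(1-\rho)P_\D(S)\le e^\epsilon P_{\D\setminus Z}(S)+\delta$. For $\rho\le1/2$ the latter gives \eqref{eq:dom} with parameters $(\epsilon+2\rho,2\delta)$, and larger $\rho$ is trivial. Halving $c$ proves the theorem.

\subsubsection{The Hard Function}

Let $p=\lfloor(d-1)/5\rfloor$ and write $\theta=(t,y_0,\dots,y_4)\in\R\times(\R^p)^5$, ignoring leftover coordinates. For any integer $j$, let $y_j$ mean $y_{j\bmod5}$. Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and let $\chi_{a,b}(x)=\chi(\frac{x-a}{b-a})$.

Given unit vectors $w_1,\dots,w_k$ and vectors $v_1,\dots,v_k$ in $\R^p$, define for $1\le j\le k$
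\begin{gather*}
\phi_j=\chi_{1/8,1/4}(\|y_j-w_j\|),\qquad \psi_j=\chi_{1/4,1/2}(\|y_j-w_j\|),\\
Q_j=\chi_{2,3}(\|y_j\|)\big(\tfrac12\|y_j\|^2-\ip{v_j}{y_j}-8\big).
\end{gather*}
Put $\phi_0=\psi_0=1$, and $Q_j=0$ for $j\notin\{1,\dots,k\}$. Let
\begin{gather*}
\Phi=1+\sum_{j=1}^k(1-\chi_{j-1,j}(t))(\phi_j-\phi_{j-1}),\qquad
\Gamma_v=\sum_{j=0}^k\chi_{1,5/4}(|t-j|)\,\psi_j\,(Q_{j-1}+Q_j+Q_{j+1}),\\
H_v=Bt-2B\,\Phi\int_0^t\chi_{k,k+1}(x)\,dx+\Gamma_v+\sum_{l=0}^4\int_0^{\|y_l\|}(1-\chi_{1,2}(x))\,dx .
\end{gather*}
Thus $\Phi=1$ for $t\le0$ and $\Phi=\phi_k$ for $t\ge k$. For $t\in[j-1,j]$, it is a convex combination of $\phi_{j-1}$ and $\phi_j$. At most three summands of $\Gamma_v$ are active near any point, so we can fix an absolute constant $B\ge1+\sup|\partial_t\Gamma_w|$.

If all $\|v_j\|\le2k$, then $H_v$ has gradient and Hessian $O(k)$. This uses that $\Phi$ is constant for $t\le0$ and that the integral multiplying it lies in $[0,k+1]$ for $t\ge0$. For the same reasons, $H_v(0)-\inf H_v=O(k)$. Hence there is an absolute constant $c_0\le1$ such that, for $z=(z_1,\dots,z_k)$ with all $\|z_j\|\le2$, the loss
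\[
f_z=\frac{c_0}kH_{kz}
\]
is $1$-smooth and $1$-Lipschitz with gap at most $1$. Averages of such losses have the same properties. Moreover, $H_v$ is affine in $v$, and $\|\nabla H_v-\nabla H_w\|\le C_0\max_j\|v_j-w_j\|$ for an absolute constant $C_0$.

Say that $\theta$ \emph{touches} $j$ if $\|y_j-w_j\|<1/2$. In that case $\ip{y_j/\|y_j\|}{w_j}\ge\sqrt3/2$.

\begin{lemma}\label{lem:land}
If $\|\nabla H_w(\theta)\|\le1/8$, then $\theta$ touches $k$.
\end{lemma}

\begin{proof}
For fixed $t$, the indices $j$ whose $\phi_j$, $\psi_j$ or $Q_j$ has nonzero weight lie among five consecutive integers. Each block therefore serves at most one of them. With $v=w$, all $Q_j\le0$.

Suppose a block has norm at least $2$. Its $\phi_j$ and $\psi_j$ with $j\ge1$ vanish nearby, its $Q_j$ is radially nondecreasing, and the last term of $H_w$ has radial derivative $1$. This contradicts the gradient bound. So all blocks have norm below $2$, and $Q_j=\frac12\|y_j-w_j\|^2-\frac{17}2$ near $\theta$ for $1\le j\le k$.

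We claim that
\begin{equation}\label{eq:spread}
0\le i\le k,\quad|t-i|\le1,\quad\phi_i>0\quad\Longrightarrow\quad\phi_j=1\ \text{ for all }0\le j\le k\text{ with }|j-i|\le1.
\end{equation}
Take such a $j\ge1$ with $y_j\ne w_j$, and move $y_j$ directly away from $w_j$ at unit speed. The functions $\phi_j$ and $\psi_j$ do not increase, and their coefficients in $H_w$ are nonpositive. The last term of $H_w$ does not decrease, because $\ip{y_j}{y_j-w_j}\ge0$ when $\|y_j\|\ge1$. Finally, $\phi_i>0$ implies $\psi_i=1$, so $Q_j$ has coefficient at least $1$. The directional derivative is therefore at least $\|y_j-w_j\|$. Hence $\|y_j-w_j\|\le1/8$, which proves \eqref{eq:spread}.

For $t\in[j-1,j]$ with $1\le j\le k$, \eqref{eq:spread} gives $\phi_{j-1}=\phi_j\in\{0,1\}$. So for every $t\le k$ we have $\Phi\in\{0,1\}$ and $\partial_t\Phi=0$. Then $\partial_tH_w=\pm B+\partial_t\Gamma_w$ has absolute value at least $1$, a contradiction. Thus $t>k$ and $\Phi=\phi_k$. If $\phi_k=0$, then again $\partial_tH_w\ge1$. Hence $\phi_k>0$.
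\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:onesided}}

Assume that \eqref{eq:dom} always holds.

\textbf{Parameters.} Let $C_1=\max\{10,48C_0\}$ and
\begin{gather*}
k=\Big\lfloor\frac{c_0}{32\alpha}\Big\rfloor,\qquad X_0=\sqrt{\frac{kd}{\log(kd)}},\qquad r=\Big\lfloor\frac n{kX_0}\Big\rfloor,\qquad X=\frac n{rk},\\
n_1=\big\lfloor X\min\{X/C_1^2,\,k\}\big\rfloor,\qquad \beta=X/n_1.
\end{gather*}
Taking $c$ small makes $k$ and $X_0$ as large as we wish. We have $\Omega(\lambda)\le mkX_0/n\le\lambda\le1$. It follows that $m\le r\le n/2$, $X_0\le X\le2X_0$, $rn_1\le n$ and $n_1\le kd$. Also,
\begin{equation}\label{eq:beta}
\beta\le2\max\{C_1^2/X,\,1/k\},\qquad n_1\beta^2\le2\max\{C_1^2,\,X/k\}=O(\sqrt d).
\end{equation}
Applying \eqref{eq:dom} at most $2r/m$ times shows that it holds for the deletion of $r$ of $n$ losses of the form $f_z$, with parameters $\epsilon_0=2r\epsilon/m$ and $\delta_0=2re^{\epsilon_0}\delta/m$. Since $r/m=O(1/\lambda)$ and $rX/(mk)=n/(mk^2)$, the hypotheses on $\epsilon$ and $\delta$ give
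\begin{equation}\label{eq:small}
\epsilon_0=O(c),\qquad\delta_0=O(c),\qquad n_1\beta^2\delta_0=O(c).
\end{equation}

\textbf{The random dataset.} Draw independent $\zeta_j,g_{ij}\sim\Nor(0,I_p/p)$ for $j\le k$ and $i\le n_1$. Put $w_j=\zeta_j/\|\zeta_j\|$ and $z_{ij}=\beta\zeta_j+g_{ij}$. The dataset $\D$ contains $r$ copies of each $z_i=(z_{ij})_j$, with each component projected onto the ball of radius $2$, and $n-rn_1$ copies of $0$. When no projection is needed,
\[
f_\D=\frac{c_0}kH_v,\qquad v_j=\zeta_j+\frac1X\sum_ig_{ij}.
\]
Let $R_j=\sum_ig_{ij}-\zeta_j/\beta$. It has zero covariance with each $z_{ij}$. Being jointly Gaussian with them, it is independent of $(z_{ij})_i$. Moreover, $\beta R_j\sim\Nor(0,(n_1\beta^2+1)I_p/p)$.

For $1\le l\le k$, let \emph{run $l$} be the run of $A$, with the same coins and at most $M$ queries, in which $\phi_j$ and $\psi_j$ are replaced by $0$ for all $j\ge l$. It depends only on the coins, $(w_j)_{j<l}$ and $(z_{ij})_{j\le l}$. It is therefore independent of $R_l$ and of $(w_j)_{j>l}$. Let $\mathcal G$ be the event that:
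\begin{enumerate}
\item[(a)] $\|z_{ij}\|\le2$, $|\|\zeta_j\|-1|\le1/C_1$ and $\|\sum_ig_{ij}\|\le2\sqrt{n_1}$ for all $i,j$;
\item[(b)] for all $l$, no query of run $l$ touches any $j>l$;
\item[(c)] for all $l$, every query of run $l$ satisfies $|\ip{y_l}{\beta R_l}|\le\|y_l\|/4$.
\end{enumerate}
There are $O(k^2(d+M))$ conditions. By Gaussian concentration and \eqref{eq:beta}, each fails with probability at most $2e^{-\Omega(\sqrt d)}$. Since $d\ge C\log^2(M/\alpha)$, we get $\Prob(\mathcal G^c)\le1/(kd)$ for large $C$.

\textbf{The trajectory correlates with the data.} Let $u_j=y_j/\|y_j\|$ at the first query of the true run that touches $j$, and let $u_j=0$ if there is none. Define the scores $S_i=\sum_j\ip{u_j}{g_{ij}}$.

The true run agrees with run $l$ up to and including the first query that touches an index $j\ge l$. On $\mathcal G$, that query touches $l$, by (b). So on $\mathcal G$, if any index $j\ge l$ is touched, then $u_l\ne0$ and
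\[
\sum_i\ip{u_l}{g_{il}}=\frac{\ip{u_l}{\zeta_l}+\ip{u_l}{\beta R_l}}\beta\ge\frac1\beta\Big(\frac9{10}\cdot\frac{\sqrt3}2-\frac14\Big)\ge\frac1{2\beta}.
\]
Otherwise this sum is $0$.

By Markov's inequality, the output satisfies $\|\nabla f_\D\|\le2\alpha\le c_0/(16k)$ with probability at least $1/2$. On $\mathcal G$ we have $\|v_j-w_j\|\le3/C_1$, because $\sqrt{n_1}\le X/C_1$. Such an output then has $\|\nabla H_w\|\le1/8$ and touches $k$ by Lemma~\ref{lem:land}.

Write $g_i=(g_{ij})_j\in\R^{kp}$. Since $|\sum_iS_i|\le\sqrt k\,\|\sum_ig_i\|$, we have $\E(\sum_iS_i)^2\le k^2n_1$. By Cauchy--Schwarz, $\mathcal G^c$ contributes at most $k$ in absolute value to the mean. Therefore
\begin{equation}\label{eq:low}
\E\sum_iS_i\ge\frac k{5\beta}-k.
\end{equation}

\textbf{Stability limits the correlation.} Let $h=4\sqrt{k\log(kd)/p}$, and let $[x]_h$ denote $x$ clipped to $[-h,h]$. Let $S_i'$ be the score of $g_i$ computed from the trajectory on $\D$ with the $r$ copies of $z_i$ removed. That trajectory and $w$ are jointly independent of $g_i$. Given them, $S_i'$ is centered Gaussian with variance at most $k/p$. Hence $\E[S_i']_h=0$ and $\Prob[S_i'>h]\le(kd)^{-8}$.

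Apply \eqref{eq:dom} with parameters $(\epsilon_0,\delta_0)$, conditionally on $(\zeta,g)$, to the level sets of $[S_i]_h+h$ and to the event $S_i>h$. With $I=\{i:S_i>h\}$, this gives
\[
\E[S_i]_h\le h(e^{\epsilon_0}-1+2\delta_0),\qquad \E|I|\le1+n_1\delta_0.
\]
For a fixed set $I'$ of size $a\ge1$, let $Y_{I'}=\sqrt k\,\|\sum_{i\in I'}g_i\|-k\sqrt a$. Gaussian concentration gives $\Prob[Y_{I'}>x]\le e^{-x^2p/(2ak)}$. Integrating,
\[
\E(Y_{I'}-ah)_+\le(kd)^{-8a}\frac k{hp}\le k(kd)^{-8a}.
\]
There are at most $(kd)^a$ sets of size $a$, so these expectations sum to at most $k$. Pointwise,
\[
\sum_iS_i\le\sum_i[S_i]_h+\sum_{i\in I}(S_i-h)\le\sum_i[S_i]_h+k\sqrt{|I|}+\sum_{I'\ne\emptyset}(Y_{I'}-|I'|h)_+.
\]
Taking expectations,
\begin{equation}\label{eq:up}
\E\sum_iS_i\le n_1h(e^{\epsilon_0}-1+2\delta_0)+k\sqrt{1+n_1\delta_0}+k.
\end{equation}

Combine \eqref{eq:low} with \eqref{eq:up} and multiply by $\beta/k$:
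\[
\frac15\le\frac{Xh}k(e^{\epsilon_0}-1+2\delta_0)+\sqrt{n_1\beta^2\delta_0}+3\beta.
\]
Here $Xh/k\le8\sqrt{d/p}=O(1)$. By \eqref{eq:beta} and \eqref{eq:small}, the right side is below $1/5$ when $c$ is small enough. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:r2d}}

Take $\theta_0=0$, $p=m/n$ and $\ell=\log(2n/m)$. In the first instance, the retained losses are $\cos\theta$ and the deleted losses are $-\sin\theta$. If $\sigma\ge1/2$, then for every $\theta$ and $\xi\sim\Nor(0,\sigma^2)$,
\[
\E|\sin(\theta+\xi)|\ge\E\sin^2(\theta+\xi)\ge\tfrac12(1-e^{-2\sigma^2})>\tfrac16,
\]
which proves the claim. So assume $\sigma<1/2$.

We have $f_\D=R\cos(\theta+\varphi)$ with $R\in[1/\sqrt2,1]$ and $\varphi\in[p,\pi/4]$. The sequence $x_t=\theta_t+\varphi$ satisfies $x_{t+1}=x_t+\eta R\sin x_t$, so it increases and stays in $(0,\pi)$. While $x_t\le\pi/2$, each step multiplies it by at least $1+\sqrt2\eta/\pi\ge e^{\eta/3}$.

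Suppose $\eta(T-K)\ge3\ell$. Then $x_{T-K}\ge\pi/2$, so $\theta_{T-K}\in[\pi/4,\pi)$, and the unlearning steps stay in that interval. The unlearned model is then at least $\pi/4$ with probability at least $1/2$. Retraining stays at $0$, so the retrained model is at least $\pi/4$ with probability below $0.06$. Since $0.06e+0.1<1/2$, this violates the certificate. Hence $\eta T\le2\eta(T-K)<6\ell$.

In the second instance, all losses equal $-\sin(a\theta)$ with $a=(12\ell)^{-1/2}$. The last iterate $\theta$ satisfies $|a\theta|\le\eta Ta^2\le1/2$. Therefore
\[
\E|f_{\D'}'(\theta+\xi)|\ge a\cos(a\theta)\,e^{-a^2\sigma^2/2}\ge\frac a2\ge\frac1{7\sqrt\ell}.
\]
This proves the claim. \qed

\section{Limitations}

C2D changes the training algorithm, so unlike R2D it cannot be applied to a model already trained by plain gradient descent. Its savings hold in expectation, and an individual request can trigger one full guided run. If a certificate with $\epsilon\ge\rho$ is acceptable, private training already attains the $2/3$ rate, up to logarithms, with no update. Our gain over that baseline is for smaller $\epsilon$, down to zero.

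As in \cite{r2d}, the certificate concerns the law of the model after deletion. It does not cover an observer who compares successive models, or requests chosen after seeing them. Theorem~\ref{thm:lower} bounds the probability that the trajectory changes, and does not bound the running time of arbitrary unlearning algorithms. Exactness assumes real arithmetic, and we report no experiments.

\end{document}
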